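# Coded Gradient Aggregation: The Helper Cost of a Given Client Code Under Linear Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical learning at the edge, every edge node encodes its gradient with an $[n,k]$ client code and sends one coded symbol to each of $n$ helper nodes. Any $s$ of these links may straggle, and the helpers must convey the sum of the gradients to a master. Existing schemes pair a code with one particular aggregation strategy, which leaves open how much of the helper-to-master cost is due to the code itself. In this paper, the code is fixed and the cost is minimized over all linear strategies, for many edge nodes and gradients of any length.

For $s\ge2$, a pyramid code of distance $s+1$ with at least two local codes is shown to cost at least $k+s$, with equality for generic coefficients. This is the cost of the shorter maximum-distance-separable (MDS) code from which it is built. It is strictly more than the cost of every MDS code of the same length and dimension.

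MDS codes in turn differ widely. A real or complex generator matrix of coherence $\mu$ forces a cost of at least $s/(2n\mu^2)$. When $k$ and $s$ are proportional to $n$, almost every real code costs $\Theta(n)$. If moreover $t=n-s-k+1$ is $o(n)$, almost every real code costs $(1-o(1))n$, whereas a Reed–Solomon code with the same parameters costs at most $n/t$.

## I. Introduction

When a model is trained on data held by edge devices, a central server needs the sum of the local gradients at every iteration. The devices communicate over unreliable links. Prakash et al. [1] proposed to place helper nodes near the devices and to protect each gradient with an erasure code, called the client code. The helpers combine what they receive before passing it on.

Repetition codes and MDS codes were studied in [1]. Sasidharan and Thomas [2] used pyramid codes [4]. Local decoding lets their helpers add symbols from edge nodes with different erasure patterns, and this lowers the cost at the helpers. Krishnan, Thomas and Sasidharan [3] obtained further operating points from layered MDS codes. Each of these works changes the code and the aggregation strategy together, and evaluates the resulting pair.

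We ask what a *given* client code costs when the helpers use it as well as possible. In particular, is the gain found in [2] a property of locality, or of the strategies being compared? For linear helpers, many edge nodes and at least two stragglers, we show that it comes from the strategies. We also show that length, dimension and distance do not determine the cost. Two MDS codes with the same parameters can differ by a factor proportional to the number of helpers, and almost all real codes are of the expensive kind.

## II. The Helper Cost of a Client Code: Preliminaries

### A. System Model

We follow [1], [2]. There are $n_e$ edge nodes, $n$ helper nodes and a master. Let $[m]=\{1,\ldots,m\}$, fix $1\le s<n$, and put $w=n-s$.

All edge nodes use the same linear $[n,k]$ code $\mathcal C$ over a field $\mathbb F$. Its minimum distance is at least $s+1$, and its generator matrix $G$ has columns $u_1,\ldots,u_n\in\mathbb F^k$. A gradient is a vector $g=(g_1,\ldots,g_k)$ in
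$$X=(\mathbb F^\ell)^k=\mathbb F^k\otimes\mathbb F^\ell,\qquad p=\dim X=k\ell .$$
An edge node holding $g$ sends $c_j(g)=\sum_hG_{hj}g_h\in\mathbb F^\ell$ to helper $j$. The cost at the edge nodes is $C_{EH}=n/k$. Throughout, we write
$$t=n-s-k+1\ge1 .$$

Each edge node loses $s$ of its links. The erasure patterns are independent and uniform, and together they form the erasure matrix. Given this matrix, a *linear strategy* instructs helper $j$ to send $d_j$ linear combinations of the field elements it has received. The master must recover the sum of the gradients as a linear function of these messages.

The cost $C_{HM}$ is the expectation of $\frac1p\sum_jd_j$. Let $C^*_{HM}(\mathcal C,n_e)$ be its infimum over all $\ell$ and all linear strategies. We do not require $d_j$ to be a multiple of $\ell$.

### B. Known Schemes

Aligned Repetition Coding [1] has $C_{EH}=s+1$ and $C_{HM}\le s+1$. Aligned MDS Coding [1] uses an $[n,n-s]$ code and adds the symbols of edge nodes with identical erasure patterns. The pyramid scheme [2] uses a pyramid code with $t$ local codes and adds symbols over larger classes of patterns.

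The layered scheme [3] uses a vector code with a parameter $\nu\in[n-s]$. It has $C_{EH}=(\nu+s)/\nu$, and its worst-case helper cost is $\binom{\nu+s}{s}$ when $n_e\ge\binom ns$. All these strategies are linear. None of these papers gives a lower bound specific to its code that covers all strategies.

### C. Reduction to a Problem on Subspaces

**Definition 1.** Subspaces $V_1,\ldots,V_n\subseteq X$ are *sufficient* if, for every $S\subseteq[n]$ with $|S|=w$, there are linear maps $M_j^S:\mathbb F^\ell\to V_j$ such that
$$\sum_{j\in S}M_j^S\,c_j(g)=g\qquad\text{for all }g\in X.\tag{1}$$
The *helper cost* $\gamma(\mathcal C)$ is the infimum of $\frac1p\sum_j\dim V_j$ over all $\ell$ and all sufficient subspaces.

Any $w$ symbols determine $g$, so the choice $V_j=X$ is sufficient. Hence $\gamma(\mathcal C)\le n$.

**Lemma II.1.** Let $K=\binom ns$. For every $n_e$,
$$\left(1-Ke^{-n_e/K}\right)\gamma(\mathcal C)\ \le\ C^*_{HM}(\mathcal C,n_e)\ \le\ \gamma(\mathcal C).$$

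*Proof:* Suppose edge node $i$ holds $g^{(i)}$ and reaches the set $S_i$ of helpers. Given sufficient subspaces, helper $j$ sends the $\dim V_j$ coordinates of
$$\sum_{i:\,j\in S_i}M_j^{S_i}c_j(g^{(i)})\in V_j .$$
By (1), these vectors add up to $\sum_ig^{(i)}$. This proves the upper bound.

With probability at least $1-Ke^{-n_e/K}$, all $K$ patterns occur. Fix such an erasure matrix. The master applies a linear map to each message and adds the results. Let $V_j$ be the image of the map applied to message $j$, so that $\dim V_j\le d_j$. Setting all gradients to zero, except at one edge node with $S_i=S$, gives (1). Thus the $V_j$ are sufficient. $\square$

So $\gamma(\mathcal C)$ is the optimal cost as $n_e\to\infty$. It is accurate to a factor $1-\epsilon$ once $n_e\ge K\ln(K/\epsilon)$. This is compatible with the logarithmic scaling of $n$ with $n_e$ used in [2].

**Remark 1.** Over $\mathbb R$, the lower bounds also hold when the helpers and the master use arbitrary differentiable maps. Differentiating at the origin gives a linear strategy with the same message lengths.

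We will need a tensor form of (1). Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb F^k$. For $\xi\in\mathbb F^\ell$, put
$$\omega(\xi)=\sum_he_h\otimes(e_h\otimes\xi)\in\mathbb F^k\otimes X .$$
Evaluating (1) at $g=e_h\otimes\xi$ shows that it is equivalent to $\sum_{j\in S}u_j\otimes M_j^S\xi=\omega(\xi)$ for all $\xi$. Hence the $V_j$ are sufficient if and only if
$$\omega(\mathbb F^\ell)\subseteq\sum_{j\in S}u_j\otimes V_j\qquad\text{whenever }|S|=w.\tag{2}$$

### D. Our Contributions

Our main results are two lower bounds.

1. *Pyramid codes.* For $s,t\ge2$ and over any field, the pyramid codes of [2] have $\gamma\ge k+s=n-t+1$. Equality holds for generic coefficients (Theorem IV.3).
2. *Real and complex codes.* We bound $\gamma$ from below by the coherence of the generator matrix (Theorem VI.4). For almost every real code, the method gives $\gamma$ up to a constant factor when $s=\Omega(n-k)$ and $n\le\min\{k^2/4,(n-k)^2\}$. It gives $\gamma=(1-o(1))n$ when $t+\sqrt k=o(\min\{s,k\})$ (Theorem VI.5).

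For comparison, Section V shows that every MDS code has $\gamma\le nk/(n-s)$ and that Reed–Solomon codes have $\gamma\le n/t$. The latter strategy adapts the coefficient-extraction idea of MatDot and entangled polynomial codes [5], [6], and serves here only as a benchmark.

The second result is related to the fact that random codes have large componentwise products [7]. There, both factors are random. Here the subspaces $V_j$ are chosen after the code, and their dimension is unbounded. To handle them we first rescale and then bound a rank through a Frobenius norm. This method is due to Barak et al. [8] and, for block matrices, Dvir et al. [9], and it is related to Forster's argument [10]. Our addition is a recursion over deleted helpers, which turns the rank bound into a bound on $\gamma$.

## III. An Example Based on a Pyramid Code

Take $n=8$, $s=3$, $k=4$ and $\ell=1$ over $\mathbb R$. The code has information symbols $x_1,\ldots,x_4$, local parities $y_1=x_1+x_2$ and $y_2=x_3+x_4$, and global parities
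$$z_2=x_1+2x_2+4x_3+5x_4,\qquad z_3=x_1+4x_2+16x_3+25x_4 .$$
We count how many helpers must contribute to each coordinate of the sum.

1. An edge node may lose $x_h$, its local parity and one global parity. The other global parity is then the only source for coordinate $h$. So each global parity contributes to all four coordinates.
2. An edge node may lose both global parities and one of $x_1,x_2,y_1$. So each of these three helpers contributes to the first two coordinates.
3. An edge node may lose $x_3,y_2,z_3$. Then $x_3$ is obtained from $4x_3=z_2-5x_4-(x_1+2x_2)$, where for any $\lambda$
$$x_1+2x_2=(1-\lambda)x_1+(2-\lambda)x_2+\lambda y_1 .$$
The choice of $\lambda$ can excuse at most one of the three helpers from contributing to the third coordinate. The same holds for the fourth.

Each local code therefore sends $3\cdot2+2\cdot2=10$ symbols, and the global parities send $8$. The cost is $28/4=7$. The $[7,4]$ MDS code with the single parity $y_1+y_2$ already achieves this, with a smaller $C_{EH}$.

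This count treats the coordinates separately. The next section shows that mixing them does not help. The scalar $\lambda$ becomes a linear operator, and excusing a helper corresponds to an eigenspace.

## IV. The Helper Cost of Pyramid Codes

### A. The Codes

Let $s,t\ge2$. Let $P$ be a $k\times s$ matrix all of whose square submatrices are nonsingular, such as a Cauchy matrix. Then $[I\ P]$ generates a $[k+s,k]$ MDS code, which we call the *parent code*.

Partition $[k]$ into nonempty sets $I_1,\ldots,I_t$ of sizes $k_1,\ldots,k_t$. The pyramid code $\mathcal C_t$ has the symbols
$$x_h=g_h\ \ (h\in[k]),\qquad y_a=\sum_{h\in I_a}P_{h1}g_h\ \ (a\in[t]),\qquad z_b=\sum_{h\in[k]}P_{hb}g_h\ \ (2\le b\le s).$$
It has length $n=k+t+s-1$ and distance $s+1$ [2], [4].

We name each helper by its symbol. Let $L_a=\{x_h:h\in I_a\}\cup\{y_a\}$ and $Q=\{z_2,\ldots,z_s\}$. Let $X_a\subseteq X$ consist of the gradients supported on $I_a$, so that $\dim X_a=k_a\ell$.

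### B. A Lower Bound

**Lemma IV.1.** Sufficient subspaces for $\mathcal C_t$ satisfy $\sum_j\dim V_j\ge(k+s)p$.

*Proof:* We begin with an observation that holds for every code.

(O) If the codeword of $g$ vanishes outside a set $T$ of $s+1$ helpers, then $g\in V_j$ for every $j\in T$.

Indeed, erase $T\setminus\{j\}$ and apply (1).

For $h\in I_a$, the codeword of $e_h\otimes\xi$ vanishes outside $\{x_h,y_a\}\cup Q$. By (O),
$$V_j=X\qquad\text{for }j\in Q.\tag{3}$$

Next, fix $a$ and $j\in L_a$. The symbols in $L_a$ obey a single parity check with nonzero coefficients. So $X_a$ is spanned by gradients whose local codeword is supported on a pair $\{j,j'\}\subseteq L_a$. Applying (O) with $T=\{j,j'\}\cup Q$ gives $V_j\supseteq X_a$.

It remains to bound the quotients $V_j/X_a$ for $j\in L_a$. Let $h\in I_{a'}$ with $a'\ne a$. Erase the $s$ helpers $x_h,y_{a'},z_3,\ldots,z_s$, and write $M^h_j$ for the corresponding maps in (1). Evaluating (1) at $e_h\otimes\xi$, and at $e_i\otimes\xi$ for $i\in I_a$, gives
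$$P_{h2}M^h_{z_2}\xi=e_h\otimes\xi,\qquad M^h_{x_i}\xi+P_{i1}M^h_{y_a}\xi+P_{i2}M^h_{z_2}\xi=e_i\otimes\xi.\tag{4}$$
Define a linear operator $\Lambda$ on $X/X_a$ by
$$\Lambda(e_h\otimes\xi)\equiv-P_{h2}M^h_{y_a}\xi\pmod{X_a},\qquad h\notin I_a .$$
Its image lies in $V_{y_a}/X_a$. Put $\theta_i=P_{i2}/P_{i1}$. By (4),
$$(\Lambda-\theta_i)(e_h\otimes\xi)\equiv\frac{P_{h2}}{P_{i1}}\,M^h_{x_i}\xi\pmod{X_a}.$$
So the image of $\Lambda-\theta_i$ lies in $V_{x_i}/X_a$.

The $k_a+1$ scalars $0$ and $\theta_i$, $i\in I_a$, are distinct, because the entries and the $2\times2$ minors of $P$ are nonzero. The corresponding eigenspaces of $\Lambda$ are independent, so their dimensions add up to at most $p-k_a\ell$. The ranks of the $k_a+1$ operators therefore add up to at least $k_a(p-k_a\ell)$. Hence
$$\sum_{j\in L_a}\dim V_j\ \ge\ (k_a+1)k_a\ell+k_a(p-k_a\ell)\ =\ k_ap+k_a\ell .$$
Summing over $a$ gives $(k+1)p$, and (3) contributes a further $(s-1)p$. $\square$

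### C. The Aggregation Strategy

Let $P^{(a)}$ be the matrix obtained from $P$ by setting the entries of its first column outside $I_a$ to zero. Call $\mathcal C_t$ *regular* if, for every $a$, each square submatrix of $P^{(a)}$ that uses the first column and some row in $I_a$ is nonsingular.

Regularity is a generic property. Take $P_{hb}=1/(\alpha_h-\beta_b)$, and expand such a minor along the first column. The result is a nonempty sum of terms $\pm m_h/(\alpha_h-\beta_1)$, where the $m_h$ are nonzero and do not involve $\beta_1$. This is a nonzero rational function of $\beta_1$ with fewer than $s$ zeros. So the number of values of $\beta_1$ that violate regularity is bounded in terms of $n$ alone.

**Lemma IV.2.** If $\mathcal C_t$ is regular, then $V_{x_h}=V_{z_b}=X$ and $V_{y_a}=X_a$ are sufficient.

*Proof:* It is enough to recover the component of $g$ in $X_a$ without using any local parity other than $y_a$. Suppose $d$ information symbols and $d'$ local parities are erased. Then $d-1+d'$ global parities survive.

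If $d'\ge1$, the surviving global parities and information symbols determine $g$. If $d'=0$ and no information symbol of $I_a$ is erased, there is nothing to recover. In the remaining case, $y_a$ and the $d-1$ global parities give $d$ equations in the $d$ erased symbols. Their matrix is nonsingular by regularity. $\square$

These subspaces have total dimension $(k+s)p$.

The parent code, used with $k+s$ helpers, also has helper cost $k+s$. To see this, fix a helper $j$ and an information set avoiding $j$. The space $X$ is spanned by gradients whose codeword vanishes on all but one position of that set. By (O), these gradients lie in $V_j$, so $V_j=X$. We have obtained the following result.

**Theorem IV.3.** Let $s,t\ge2$. Over any field, $\gamma(\mathcal C_t)\ge k+s=n-t+1$. If $\mathcal C_t$ is regular, then $\gamma(\mathcal C_t)=k+s$, which equals the helper cost of its parent code.

## V. Aggregation Strategies for MDS Codes

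### A. Arbitrary MDS Codes

**Theorem V.1.** Every $[n,k]$ MDS code with $k\le n-s$ has $\gamma\le nk/(n-s)$.

*Proof:* Take $\ell=w$, and let $V_j$ be the column span of a $p\times k^2$ matrix $B_j$. For $|S|=w$, the matrix $[u_j\otimes B_j]_{j\in S}$ is square of order $kp$. If all these matrices are nonsingular, then (2) holds, and the cost is at most $nk^2/p=nk/w$.

Fix $S$ and label its elements by $\mathbb Z_w$. Write $X=\bigoplus_{i\in\mathbb Z_w}U_i$ with $\dim U_i=k$, and choose $V_j=U_j\oplus\cdots\oplus U_{j+k-1}$. Each $U_i$ lies in $k$ of these subspaces, and the corresponding columns $u_j$ form a basis of $\mathbb F^k$. Hence $\sum_{j\in S}u_j\otimes V_j=\mathbb F^k\otimes X$.

Each determinant is thus a nonzero polynomial in the entries of the $B_j$. Over a large enough field, one choice of the $B_j$ makes all of them nonzero. If $\mathbb F$ is too small, make this choice over an extension of degree $d$ and regard all spaces as $\mathbb F$-spaces. This multiplies $\ell$ and every dimension by $d$. $\square$

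For $t\ge2$ we have $k<w$, so $nk/w=k+sk/w<k+s$. Theorem IV.3 now gives the following.

**Corollary V.2.** For $s,t\ge2$, the pyramid code $\mathcal C_t$ has strictly larger helper cost than every MDS code of the same length and dimension.

### B. Reed–Solomon Codes

**Proposition V.3.** If $u_j=(1,\theta_j,\ldots,\theta_j^{k-1})^T$ with distinct $\theta_j$, then $\gamma\le n/t$.

*Proof:* Take $\ell=t$. List the entries of $g$ as $f_0,\ldots,f_{kt-1}$, in such a way that helper $j$ receives
$$c_{j,\lambda}=\sum_{h=0}^{k-1}\theta_j^hf_{\lambda k+h},\qquad0\le\lambda<t .$$
For $0\le\kappa<k$, let $v_{j,\kappa}\in X$ have the entry $\theta_j^i$ in position $\kappa t+t-1-i$ for $0\le i<t$, and zeros elsewhere. Let $V_j$ be the span of these $k$ vectors.

Fix $S$ with $|S|=w=k+t-1$. Vandermonde matrices are invertible, so there are scalars $a_j^{\kappa\lambda}$ with
$$\sum_{j\in S}a_j^{\kappa\lambda}\theta_j^d=\mathbb 1[\,d=\kappa t+t-1-\lambda k\,],\qquad0\le d\le k+t-2 .$$
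The entry of $\sum_{j\in S}\sum_{\kappa,\lambda}a_j^{\kappa\lambda}c_{j,\lambda}v_{j,\kappa}$ in position $\kappa t+t-1-i$ is
$$\sum_{\lambda,h}f_{\lambda k+h}\,\mathbb 1[\,h+i=\kappa t+t-1-\lambda k\,]=f_{\kappa t+t-1-i}.$$
So (1) holds, at cost $nk/(kt)$. $\square$

## VI. A Lower Bound for Real and Complex Codes

We now show that a saving of this size is exceptional. The *coherence* of a family of nonzero complex vectors is
$$\max_{i\ne j}\frac{|\langle u_i,u_j\rangle|}{\|u_i\|\,\|u_j\|}.$$
In this section the columns $u_j$ are nonzero. We work over $\mathbb C$, since sufficient real subspaces remain sufficient after complexification.

The argument compares two estimates on the linear relations among the spaces $u_j\otimes V_j$. Tolerating erasures requires many relations, and low coherence allows few.

### A. Configurations

We first widen condition (2) so that it survives taking quotients and deleting helpers.

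**Definition 2.** Let $J\subseteq[n]$ with $|J|\ge w$. A *configuration* on $J$ consists of a nonzero finite-dimensional space $Y$, subspaces $V_j\subseteq Y$ for $j\in J$, and a subspace $W\subseteq\mathbb C^k\otimes Y$, such that:

- (C1) $W\subseteq\sum_{j\in S}u_j\otimes V_j$ for every $S\subseteq J$ with $|S|=w$.
- (C2) $W\not\subseteq\mathbb C^k\otimes Y'$ for every proper subspace $Y'$ of $Y$.

Its *load* and its *relation space* are
$$\rho=\frac{\sum_{j\in J}\dim V_j}{\dim Y},\qquad Z=\Big\{(v_j)\in\bigoplus_{j\in J}V_j:\ \sum_{j\in J}u_j\otimes v_j=0\Big\}.$$

For $w\le m\le n$, let $f(m)$ be the infimum of $\rho$ over all configurations on sets of size $m$. Let $\zeta(m)$ be the infimum of $\dim Z/\dim Y$ over the same configurations.

By (C1) and (C2), the $V_j$ span $Y$, so $f(m)\ge1$. By (2), sufficient subspaces give a configuration on every $J$, with $Y=X$ and $W=\omega(\mathbb C^\ell)$. So both infima are finite, and
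$$\gamma(\mathcal C)\ge f(n).\tag{5}$$

### B. Deleting a Helper

**Lemma VI.1.** For $w<m\le n$,
$$\frac{f(m)}m\ge\frac{f(m-1)}{m-1}\qquad\text{and}\qquad\zeta(m)\ge\zeta(m-1)+\frac{f(m)}m .$$

*Proof:* Take a configuration on a set $J$ of size $m$. Deleting any one helper leaves a configuration. Deleting a helper with the largest $\dim V_j$ gives the first inequality.

For the second, let $V_j'\subseteq V_j$ be the image of $Z$ under projection to coordinate $j$. We claim that the $V_j'$ also satisfy (C1). Let $\omega\in W$ and $|S|=w$, and write $\omega=\sum_{j\in S}u_j\otimes v_j$ with $v_j\in V_j$. Given $i\in S$, there is a second such representation on a $w$-subset of $J\setminus\{i\}$, because $m>w$. The difference of the two representations is an element of $Z$ with $i$-th coordinate $v_i$. So $v_i\in V_i'$, which proves the claim.

It follows that $\sum_j\dim V_j'\ge f(m)\dim Y$. Choose $i$ with $\dim V_i'\ge f(m)\dim Y/m$, and delete helper $i$ from the original configuration. The new relation space is the kernel of the surjection $Z\to V_i'$. Therefore
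$$\dim Z\ \ge\ \zeta(m-1)\dim Y+\dim V_i'\ \ge\ \Big(\zeta(m-1)+\frac{f(m)}m\Big)\dim Y.\qquad\square$$

### C. Counting Relations

Call a family $(V_j)$ of load $\rho$ *stable* if
$$\sum_j\dim(V_j\cap Y')<\rho\dim Y'$$
for every nonzero proper subspace $Y'$ of $Y$. For a stable family, there is an inner product on $Y$ in which the orthogonal projections $\Pi_j$ onto $V_j$ satisfy
$$\sum_j\Pi_j=\rho I.\tag{6}$$
This is a known fact [11], [12]. A proof is included in Appendix A.

Field automorphisms of $\mathbb C$ preserve dimensions but can change coherence, and we will exploit this. Call $\mu>0$ *admissible for $m$* if the following holds. For every $J\subseteq[n]$ of size $m$ and every $\mu'>\mu$, some automorphism $\sigma$ of $\mathbb C$, applied entrywise, takes $(u_j)_{j\in J}$ to a family of coherence at most $\mu'$. The coherence of $u_1,\ldots,u_n$ is admissible for every $m$, with $\sigma$ the identity.

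**Lemma VI.2.** If $\mu$ is admissible for $m$, then $\zeta(m)\le\mu^2f(m)^2$.

*Proof:* Take a configuration on a set $J$ of size $m$. Its image in any nonzero quotient of $Y$ is again a configuration. Among these quotients choose one of least load, and subject to that, one of least dimension. Rename it $(Y,V_j,W)$. Its load $\rho$ is at most the original load. For every nonzero proper $Y'$, the quotient $Y/Y'$ has strictly larger load, that is,
$$\rho\dim Y-\sum_j\dim(V_j\cap Y')>\rho\,(\dim Y-\dim Y').$$
So the family is stable.

Fix $\mu'>\mu$ and a basis of $Y$. Apply the automorphism $\sigma$ to the $u_j$ and to the $V_j$. This preserves stability, the load and $\dim Z$. Rescaling the $u_j$ also preserves $\dim Z$. In bounding $\dim Z$, we may therefore assume that the $u_j$ are unit vectors of coherence at most $\mu'$.

Choose the inner product in (6), and let the columns of $B_j$ be an orthonormal basis of $V_j$. The space $Z$ is isomorphic to the kernel of $\Theta=[u_j\otimes B_j]_{j\in J}$. We have $\Theta^*\Theta=I+N$, where $N$ is Hermitian, has zero diagonal blocks, and has off-diagonal blocks $\langle u_i,u_j\rangle B_i^*B_j$. The eigenvalue $-1$ of $N$ has multiplicity $\dim Z$. Hence
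$$\dim Z\le\|N\|_F^2\le\mu'^2\sum_{i\ne j}\operatorname{tr}(\Pi_i\Pi_j)\le\mu'^2\operatorname{tr}\Big[\Big(\sum_j\Pi_j\Big)^2\Big]=\mu'^2\rho^2\dim Y .$$
Thus $\zeta(m)\le\mu'^2\rho^2$. Let $\mu'\to\mu$, and let the original load tend to $f(m)$. $\square$

### D. Calculation of the Bound

**Lemma VI.3.** Let $w\le m_0<m_1\le n$. Suppose $\mu_m$ is admissible for $m$ whenever $m_0<m\le m_1$. Then
$$\frac{\gamma(\mathcal C)}n\ \ge\ \frac1{2m_1\mu_{m_1}}\sum_{m=m_0+1}^{m_1}\frac1{m\mu_m}.\tag{7}$$

*Proof:* For these $m$, Lemmas VI.1 and VI.2 give $\zeta(m)>0$ and
$$\zeta(m)-\zeta(m-1)\ge\frac{f(m)}m\ge\frac{\sqrt{\zeta(m)}}{m\mu_m}.$$
Dividing by $\sqrt{\zeta(m)}+\sqrt{\zeta(m-1)}\le2\sqrt{\zeta(m)}$ gives
$$\sqrt{\zeta(m)}-\sqrt{\zeta(m-1)}\ge\frac1{2m\mu_m}.$$
Sum over $m$ to bound $\sqrt{\zeta(m_1)}$ from below. Finally, (5) and the same two lemmas give
$$\frac{\gamma(\mathcal C)}n\ge\frac{f(m_1)}{m_1}\ge\frac{\sqrt{\zeta(m_1)}}{m_1\mu_{m_1}}.\qquad\square$$

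**Theorem VI.4.** Let $\mathcal C$ be a real or complex code of distance at least $s+1$. Suppose it has a generator matrix with nonzero columns of coherence at most $\mu$. Then
$$\gamma(\mathcal C)\ \ge\ \frac1{\mu^2}\max\Big\{\frac s{2n},\ \frac s{8(n-s)}\Big\}.\tag{8}$$
More generally, (8) holds for every $\mu$ that is admissible for $n$.

*Proof:* Such a $\mu$ is admissible for every $m\le n$. With $m_0=w$, inequality (7) gives
$$\gamma\ge\frac{n(m_1-w)}{2m_1^2\mu^2}.$$
The choice $m_1=n$ gives the first term in (8), which is the larger one when $n\le4w$. If $n>4w$, the choice $m_1=2w$ gives $\gamma\ge n/(8w\mu^2)\ge s/(8w\mu^2)$. $\square$

### E. Generic Codes

Call a real or complex code *generic* if it has a generator matrix whose entries are algebraically independent over $\mathbb Q$. A matrix drawn from any distribution with a density, such as a Gaussian matrix, has this property with probability one. Generic codes are MDS.

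**Theorem VI.5.** Let $\mathcal C$ be a generic $[n,k]$ code with $k\le n-s$, and let $t=n-s-k+1$.

(a) If $n\le\min\{k^2/4,\,(n-k)^2\}$, then
$$\frac s{128(n-k)}\cdot\frac{nk}{n-s}\ \le\ \gamma(\mathcal C)\ \le\ \frac{nk}{n-s}.$$

(b) Along any sequence of parameters with $t+\sqrt k=o(\min\{s,k\})$, we have $\gamma(\mathcal C)=(1-o(1))\,n$.

*Proof:* The upper bounds follow from Theorem V.1.

Algebraically independent tuples are dense in $\mathbb C^{km}$. Any two of them are related by an automorphism of $\mathbb C$, as one sees by extending both to transcendence bases. Hence, if *some* $m$ vectors in $\mathbb C^k$ have coherence at most $\mu$, then $\mu$ is admissible for $m$. By Appendix B, the following values are therefore admissible for $m$, where $q$ is an odd prime:
$$\frac1{\sqrt q}\quad\text{if }q\le k\text{ and }m\le q^2,\tag{9}$$
$$\frac{\sqrt q}{m-2q}\quad\text{if }q\ge m-k\text{ and }2q<m\le q^2.\tag{10}$$

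(a) Put $r=n-k$. Suppose first that $r\ge n/8$. We have $k>4$, since $k<n\le k^2/4$. By Bertrand's postulate there is an odd prime $q$ with $k/2<q\le k$. Then (9) applies with $m=n$ and gives $\mu^2\le2/k\le16r/(nk)$.

Suppose next that $r<n/8$. We have $r>8$, since $r^2\ge n$. Choose a prime $q$ with $r\le q\le2r$. Then $2q<n/2$ and $n\le q^2$. So (10) applies with $m=n$ and gives $\mu^2\le8r/n^2\le16r/(nk)$.

In both cases, the second term of (8) gives the claim.

(b) Choose integers $r_0<r_1$ with
$$t+\sqrt k=o(r_0),\qquad r_0=o(r_1),\qquad r_1=o(\min\{s,k\}).$$
Put $m_0=k+r_0$ and $m_1=k+r_1$. Eventually $w\le m_0<m_1\le n$.

For $m=k+r$ with $r_0<r\le r_1$, let $q$ be the least prime with $q\ge r$. By the prime number theorem, $q=(1+o(1))r$ uniformly in $r$. Also $q=o(m)$ and $m=o(q^2)$. So (10) gives an admissible $\mu_m$ with $m\mu_m=(1+o(1))\sqrt r$, uniformly in $r$. Substituting in (7),
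$$\frac{\gamma(\mathcal C)}n\ \ge\ \frac{1-o(1)}{2\sqrt{r_1}}\sum_{r=r_0+1}^{r_1}\frac1{\sqrt r}\ =\ 1-o(1).\qquad\square$$

## VII. Illustration with Examples

**Example 1.** Let $(n,s)=(16,5)$ and $C_{EH}=2$, as in [2]. For a scalar code this means $k=8$ and $t=4$.

| Client code and strategy | Cost at the helpers |
|---|---|
| Pyramid scheme, as reported in [2] for $n_e=2048$ | $1925.5$ |
| Layered scheme [3] with $\nu=5$, worst case, large $n_e$ | $252$ |
| Regular pyramid code, best linear strategy, large $n_e$ | $13$ |
| Any $[16,8]$ MDS code | at most $128/11$ |
| $[16,8]$ Reed–Solomon code | at most $4$ |

The last three costs are achievable for every $n_e$ and every erasure matrix. The $[13,8]$ parent code also has helper cost $13$, with $C_{EH}=13/8$.

**Example 2.** Let $s=\lfloor\alpha n\rfloor$ for a fixed $0<\alpha<1$, and let $2\le t=o(n)$. A regular pyramid code costs $n-t+1$, and a generic real code costs $(1-o(1))n$. A Reed–Solomon code with the same $C_{EH}$ costs at most $n/t$. If instead $k=\lfloor Rn\rfloor$ with $0<R<1-\alpha$, a generic code costs $\Theta(n)$, while a Reed–Solomon code costs at most $1/(1-\alpha-R)$.

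**Example 3.** The gap also occurs between explicit codes. Let $n\ge7$ be a prime with $n\equiv3\pmod4$. Put $k=(n-1)/2$ and $s=\lfloor n/4\rfloor$. By Chebotarëv's theorem [14], every minor of the $n\times n$ Fourier matrix is nonzero. So any $k$ of its rows generate a complex cyclic MDS code.

The first $k$ rows generate a Reed–Solomon code, which has $\gamma<4$. Now take the rows indexed by the nonzero squares modulo $n$. By the evaluation of quadratic Gauss sums, two distinct columns have inner product $(-1\pm\sqrt{-n})/2$. The coherence is thus $\sqrt{n+1}/(n-1)$, and Theorem VI.4 gives
$$\gamma\ \ge\ \frac{s(n-1)^2}{2n(n+1)}\ =\ \Big(\frac18-o(1)\Big)n .$$

**Remark 2.** Several questions remain open. Theorem VI.5(a) leaves the constant factor undetermined. The proof in Section VI uses inner products and does not cover finite fields. Our lower bounds also do not address small $n_e$, or nonlinear helpers over finite fields.

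## References

[1] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," in *Proc. IEEE ISIT*, 2020, pp. 2616–2621.

[2] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," arXiv:2105.02919, 2021; *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, pp. 761–772, 2022.

[3] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," in *Proc. IEEE ISIT*, 2023; arXiv:2311.14116.

[4] C. Huang, M. Chen, and J. Li, "Pyramid codes: Flexible schemes to trade space for access efficiency in reliable data storage systems," in *Proc. IEEE NCA*, 2007, pp. 79–86.

[5] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

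[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[7] H. Randriambololona, "Linear independence of rank 1 matrices and the dimension of \*-products of codes," arXiv:1501.05978, 2015.

[8] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," in *Proc. ACM STOC*, 2011.

[9] Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi, "Rank bounds for design matrices with block entries and geometric applications," *Discrete Analysis*, 2018.

[10] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, 2002.

[11] A. D. King, "Moduli of representations of finite-dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

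[12] A. A. Klyachko, "Stable bundles, representation theory and Hermitian operators," *Selecta Math.*, vol. 4, 1998.

[13] W. O. Alltop, "Complex sequences with low periodic correlations," *IEEE Trans. Inf. Theory*, vol. 26, no. 3, 1980.

[14] P. Stevenhagen and H. W. Lenstra, Jr., "Chebotarëv and his density theorem," *Math. Intelligencer*, vol. 18, no. 2, 1996.

## Appendix A: A Balanced Inner Product for Stable Families

We prove (6). Identify $Y$ with $\mathbb C^d$, omit any zero subspaces, and let the columns of $B_j$ be a basis of $V_j$. On positive definite Hermitian matrices of determinant one, consider
$$F(H)=\sum_j\log\det(B_j^*HB_j).$$
Take a sequence $H_\nu$ along which $F$ tends to its infimum. Write
$$H_\nu=U_\nu\operatorname{diag}(e^{\lambda_{\nu,1}},\ldots,e^{\lambda_{\nu,d}})U_\nu^*,$$
where $U_\nu$ is unitary, $\lambda_{\nu,1}\le\cdots\le\lambda_{\nu,d}$, and $\sum_a\lambda_{\nu,a}=0$. After passing to a subsequence, $U_\nu\to U$.

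Let $Y_a$ be the span of the first $a$ columns of $U$, and let $A_j=\{a:V_j\cap Y_a\ne V_j\cap Y_{a-1}\}$. Then $|A_j|=\dim V_j$. In the basis $U$, the last nonzero coordinate of any nonzero vector of $V_j$ has its index in $A_j$. So the rows $A_j$ of $U^*B_j$ form a nonsingular matrix. The same minor of $U_\nu^*B_j$ is bounded away from zero for large $\nu$.

The Cauchy–Binet formula and summation by parts now give
$$F(H_\nu)+O(1)\ \ge\ \sum_j\sum_{a\in A_j}\lambda_{\nu,a}\ =\ \sum_{a=1}^{d-1}\Big(\rho a-\sum_j\dim(V_j\cap Y_a)\Big)(\lambda_{\nu,a+1}-\lambda_{\nu,a}).$$
By stability, every coefficient on the right is positive. So the $\lambda_{\nu,a}$ are bounded, and $F$ attains its minimum.

Change basis so that the minimum is at $H=I$. For every traceless Hermitian $T$, the derivative of $F(e^{\tau T})$ at $\tau=0$ is $\operatorname{tr}(T\sum_j\Pi_j)$, and it must vanish. Hence $\sum_j\Pi_j$ is a multiple of $I$. Taking traces gives (6). $\square$

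## Appendix B: Vectors of Low Coherence

We justify (9) and (10) with two standard constructions, quadratic-phase vectors [13] and the Naimark complement. Let $q$ be an odd prime. For $a,b\in\mathbb Z_q$, put
$$\phi_{a,b}=q^{-1/2}\big(e^{2\pi\mathrm i(ax^2+bx)/q}\big)_{x\in\mathbb Z_q}\in\mathbb C^q .$$
For fixed $a$, these vectors form an orthonormal basis. Vectors with different $a$ have inner product of modulus $q^{-1/2}$, by the evaluation of quadratic Gauss sums. Taking any $m$ of them and padding with zeros gives (9).

For (10), let $\beta=\lfloor m/q\rfloor$, so that $2\le\beta\le q$. Let $\Gamma$ be the Gram matrix of the union of $\beta$ of these bases. Its eigenvalues are $\beta$, with multiplicity $q$, and $0$. Hence
$$\frac{\beta I-\Gamma}{\beta-1}\ \oplus\ I_{m-\beta q}$$
is positive semidefinite, has unit diagonal, and has rank $m-q\le k$. It is therefore the Gram matrix of $m$ unit vectors in $\mathbb C^k$. Since $\beta-1>(m-2q)/q$, its off-diagonal entries have modulus at most
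$$\frac1{(\beta-1)\sqrt q}\le\frac{\sqrt q}{m-2q}.\qquad\square$$
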